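# A short correctness proof for quasi-monotone decision tree induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal classification one wants a classifier to respect the order of the attributes and of the classes. Potharst, Bioch and van Dordregt gave an algorithm that builds a quasi-monotone decision tree from a monotone dataset with $k$ classes. We give a short proof of their theorem: an order conflict between the tree and the data at a node passes to a child of that node, and a leaf has no conflicts. The proof is self-contained. It covers discrete and continuous attributes, any number of classes and arbitrary cut-off points. We also make explicit the finiteness assumption on which termination depends.

## 1 Introduction

Many classification problems come with a natural order: an object that is at least as good as another on every attribute should not be put in a lower class. A decision tree that merely fits the data may break this principle. A *quasi-monotone* tree obeys it whenever one of the two objects belongs to the dataset.

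Quasi-monotone trees were introduced for two classes by Makino *et al.* [2]. Potharst, Bioch and van Dordregt [4] extended the notion and the algorithm to $k$ classes. Fully monotone trees are treated in [3], and surveys are given in [1, 5]. The main theorem of [4] says that the $k$-class algorithm is correct. Its proof, the only one known to us, assembles quasi-monotone functions from the leaves upwards. It uses monotone majors and minors of their restrictions, and a granularity condition. In this note we replace that construction by the choice of a deepest counterexample. We keep one idea from the proof of Lemma 5 in [4]: a projected data point can stand in for the original in a comparison across a split. No result of [4] is assumed.

As an example, suppose that fruit is graded 0, 1 or 2 from its scores for size and colour, and that the three lots of Table 1 have been graded by hand. A quasi-monotone tree must reproduce these grades. It must also give grade 1 or more to every lot whose scores are at least those of lot A, and so on.

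| lot | *size* | *colour* | *grade* |
|---|---|---|---|
| A | 0 | 1 | 1 |
| B | 2 | 0 | 0 |
| C | 2 | 2 | 2 |

Table 1: A grading dataset

## 2 Monotone and quasi-monotone classification rules

Let $X=X_1\times\dots\times X_n$ be a product of linearly ordered sets, ordered coordinatewise. A *box* is a product of intervals of the $X_i$. Let $C$ be a finite linearly ordered set of classes, with extreme elements $c_{\min}$ and $c_{\max}$.

A *dataset* $\mathcal D=(D,\lambda)$ consists of a finite nonempty set $D\subset X$ and a labeling $\lambda:D\to C$. It is *monotone* if $\lambda$ is order-preserving. A rule $f:X\to C$ is *quasi-monotone* for $\mathcal D$ if $f(u)\le f(v)$ whenever $u\le x\le v$ for some $x\in D$. We write $Q(\mathcal D)$ for the set of quasi-monotone rules that agree with $\lambda$ on $D$.

The algorithm labels new points by means of the functions

$$\hat\lambda(x)=\max\{\lambda(u):u\in D,\ u\le x\},\qquad \check\lambda(x)=\min\{\lambda(u):u\in D,\ u\ge x\},$$

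where $\max\emptyset=c_{\min}$ and $\min\emptyset=c_{\max}$. Both are monotone on $X$, since the first set grows with $x$ and the second shrinks. If $\mathcal D$ is monotone, both agree with $\lambda$ on $D$, since the extremum is then attained at $u=x$.

**Definition.** A *conflict* of a rule $f$ with $\mathcal D$ is a pair $(x,y)\in D\times X$ such that

$$x\le y\ \text{ and }\ \lambda(x)>f(y),\qquad\text{or}\qquad y\le x\ \text{ and }\ f(y)>\lambda(x).$$

A rule without conflicts belongs to $Q(\mathcal D)$. Indeed, for $x\in D$, taking $y=x$ gives $f(x)=\lambda(x)$, and $u\le x\le v$ gives $f(u)\le\lambda(x)\le f(v)$. (This is a pointwise form of one direction of Lemma 4 in [4].)

## 3 Quasi-monotone decision tree induction

We recall the algorithm of [4]. Each node consists of a box $T$ and a dataset $\mathcal D=(D,\lambda)$. The root consists of $X$ and the input dataset $\mathcal D_0$. Nodes are processed recursively by the following rules.

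- *Stopping and labeling.* If $\lambda$ is constant, then $T$ becomes a leaf with that class.

- *Splitting.* Otherwise choose an attribute $i$ and a cut-off point $c\in X_i$ such that
$$T_\ell=\{x\in T:x_i<c\},\qquad T_r=\{x\in T:x_i\ge c\}$$
separate two points of $D$ with different labels. Let $d$ be the largest data value of attribute $i$ below $c$.

- *Updating.* Let $\pi_\ell(x)$ and $\pi_r(x)$ be obtained from $x$ by replacing $x_i$ with $d$ and with $c$, respectively. The children $T_\ell$ and $T_r$ receive the data points
$$\begin{aligned}
D_\ell&=(D\cap T_\ell)\cup\{\pi_\ell(x):x\in D\cap T_r,\ \lambda(x)\ne c_{\max}\},\\
D_r&=(D\cap T_r)\cup\{\pi_r(x):x\in D\cap T_\ell,\ \lambda(x)\ne c_{\min}\}.
\end{aligned}$$
Their labelings $\lambda_\ell$ and $\lambda_r$ agree with $\lambda$ on old points. On new points, $\lambda_\ell=\hat\lambda$ and $\lambda_r=\check\lambda$.

The only property of $d$ that we need is

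$$u_i\le d<c\le v_i\qquad\text{for all }u\in D\cap T_\ell,\ v\in D\cap T_r, \tag{1}$$

so we allow any $d$ with this property.¹

**Theorem** (Potharst, Bioch and van Dordregt). *Let $\mathcal D_0$ be a monotone dataset. However the splits are chosen, the rule $f$ of a tree produced by the algorithm belongs to $Q(\mathcal D_0)$. The algorithm does produce a tree whenever the values $c$, or the values $d$, are drawn from a finite set.*

The finiteness condition holds if $X$ is finite or if $d$ is taken from the input data. It also holds if the cut-off points are data values, since the algorithm of [4] then creates no new coordinate values. It is tacit in [4], whose proof takes the number of possible splits to be finite. Section 4 shows that termination can fail without it.

We first record what the update rule preserves.

**Lemma.** *At every node, $\mathcal D$ is a monotone dataset and $\emptyset\neq D\subset T$. At every split,*

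*a) $\lambda_\ell$ is a restriction of $\hat\lambda$, and $\lambda_r$ is a restriction of $\check\lambda$;*

*b) every data point $z$ at $T_\ell$ or at a descendant of $T_\ell$ satisfies $z_i\le d$.*

**Proof.** We work down from the root. If $\mathcal D$ is monotone, then $\hat\lambda=\lambda=\check\lambda$ on $D$. This gives a), so both children have monotone datasets.

Each child keeps a point of $D$. By (1), the projected points stay in the smallest box containing $D$. Hence $D_\ell\subset T_\ell$ and $D_r\subset T_r$, and these smallest boxes are nested along each branch. Since $z_i\le d$ on $D_\ell$, b) follows. □

**Proof of the theorem.** Suppose that $f$ has a conflict with $\mathcal D_0$. Choose a deepest node $(T,\mathcal D)$ at which $f$ has a conflict $(x,y)$ with $x\in D$ and $y\in T$. This node is not a leaf, since at a leaf $f(y)=\lambda(x)$. Its split separates $x$ from $y$, since otherwise $(x,y)$ would be a conflict at a child.

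(i) Suppose $x\le y$ and $\lambda(x)>f(y)$. Then $x\in T_\ell$, $y\in T_r$ and $\lambda(x)\ne c_{\min}$, so $x'=\pi_r(x)$ belongs to $D_r$. We have $x\le x'\le y$ and

$$\lambda_r(x')=\check\lambda(x')\ge\check\lambda(x)=\lambda(x)>f(y).$$

Thus $(x',y)$ is a conflict at $T_r$.

(ii) Suppose $y\le x$ and $f(y)>\lambda(x)$. Then $y\in T_\ell$, $x\in T_r$ and $\lambda(x)\ne c_{\max}$, so $x'=\pi_\ell(x)$ belongs to $D_\ell$. Let $y'$ be the coordinatewise minimum of $y$ and any data point of the leaf containing $y$. That leaf is a box, so it contains $y'$. By b), $y'_i\le d$. Hence $y'\le x'\le x$ and

$$\lambda_\ell(x')=\hat\lambda(x')\le\hat\lambda(x)=\lambda(x)<f(y)=f(y').$$

Thus $(x',y')$ is a conflict at $T_\ell$.

Both cases contradict the choice of the node. So $f$ has no conflict with $\mathcal D_0$, and $f\in Q(\mathcal D_0)$.

For termination, consider a split $(i,c,d)$ and a split $(i,c',d')$ below it on the same attribute. By (1) and the lemma, $d'<c'\le d<c$ in the left subtree, and $d<c\le d'<c'$ in the right subtree. So no pair $(i,c)$ and no pair $(i,d)$ occurs twice on a branch, and either finiteness condition bounds the depth. □

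¹ The "data values" of [4] can be read as those of the current dataset or as those of $\mathcal D_0$. In the first reading (1) is immediate. In the second, $u_i$ is either an input value below $c$, hence at most $d$, or the cut-off point of an ancestor split on attribute $i$ at which the branch turned right. In the latter case $u_i\le d$ because [4] defines $\pi_\ell$ as a map into $T_\ell$. Both readings are therefore covered.

## 4 Examples

Take the dataset $\{01{:}1,\ 20{:}0,\ 22{:}2\}$ of Table 1 on $X=\{0,1,2\}^2$, where $ab{:}k$ denotes the point $(a,b)$ with class $k$. The test $x_1<2$ has $d=0$ and gives

$$\mathcal D_\ell=\{00{:}0,\ 01{:}1\},\qquad \mathcal D_r=\{20{:}0,\ 21{:}2,\ 22{:}2\}.$$

The test $x_2<1$ then splits each child into two leaves. If $f(21)$ were below 1, the conflict $(01,21)$ would pass to $(21,21)$ by case (i), and from there to a leaf. If $f(10)$ were above 0, the conflict $(20,10)$ would pass to $(00,00)$ by case (ii). Here the projection $00$ overshoots the point $10$, which is why case (ii) moves $y$ as well as $x$.

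Next we show that some finiteness condition is needed. Let $X=[0,1]^2$ and $C=\{0,1\}$. For $t<1$ consider the monotone dataset

$$\mathcal E_t=\{(t,1){:}1,\ (1,0){:}0\}.$$

The test $x_1<c$ with $c=(t+1)/2$ separates its two points. No data point lies above $(c,1)$, so $\check\lambda(c,1)=1$ and the right child receives $\mathcal E_c$. Repeating this midpoint split gives an infinite branch.

## 5 Discussion

We have derived the theorem from the single fact that conflicts descend. Three parts of the original argument are no longer needed.

First, there is no lemma on inserting points into a monotone dataset (Lemma 2 of [4]). The labeling of a child is the restriction of one monotone function.

Second, there are no monotone majors and minors, and no relations between those of a rule and those of its restrictions (Lemmas 4 and 5 of [4]). We work with one rule and one pair of points.

Third, there is no granularity condition. Lemma 5 of [4] assumes that $f$ is unchanged when its argument is rounded down to the grid of data values. This can fail for trees that the algorithm produces. In the first example of Section 4, the root test $x_1<1$ would give the right child the element $11{:}2$. Then $f(11)=2$ and $f(01)=1$, although $11$ rounds down to $01$. Our proof covers such trees as well, because it moves $y$ only within its own leaf.
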